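# Scheduling Servers with Stochastic Bilinear Rewards and Adversarial Arrivals

Claude

*Autonomous unpublished manuscript*

We consider a multi-server queueing system in which assigning a job to a server yields a noisy reward whose mean is an unknown bilinear function of their features. For independent and identically distributed arrivals, Kim and Vojnović obtained regret $\tilde O(V+T/V+\sqrt T)$ over $T$ time steps with mean queue length $O(V)$. Their $\tilde O(\sqrt T)$ regret thus comes with a queue length bound of order $\sqrt T$. We remove all statistical assumptions on arrivals, job features and server availability. Our algorithm has regret $\tilde O(\sqrt T)$ against every policy that knows the mean rewards and the whole input in advance and holds at most $q$ jobs. The bound has no $T/V$ term. With $J$ server classes, the queue length is at most about $J^2q$, whatever the horizon and the number of job classes. The factor $J^2$ is optimal, including its leading constant: an online policy whose mean queue length stays below $(J-1)^2(q-1)$ has linear regret, even if it knows the mean rewards. In the original stochastic model, the same algorithm also improves the regret bound of Kim and Vojnović against their own oracle.

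**Key words:** scheduling, queueing systems, bilinear rewards, adversarial arrivals, linear bandits, resource augmentation

## 1. Introduction

A scheduler in a computing cluster or a labour platform can often earn more by keeping a job until a suitable server is available. Doing so lengthens the queue. The scheduler must balance these effects while learning which servers suit which jobs.

Kim and Vojnović (2021) studied this problem for mean rewards that are bilinear in $d$-dimensional features. Their system has $I$ job classes, $n$ servers in $J$ classes, Bernoulli arrivals, and geometric service times with mean $1/\mu$. Let $\rho<n$ be the total traffic intensity and $\rho_{\min}$ the smallest intensity of a job class. With equal class weights, which give the smallest bound, their Theorem 1 bounds the regret against a linear programming oracle by

$$
\tilde O\left(\frac{nV}{\mu}+\frac{n^2}{\mu(1-\rho/n)}+\frac{n^2}{\rho_{\min}}\frac TV+(d^2\sqrt n+dn)\sqrt T\right).\tag{1}
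$$

Here $V$ is a parameter of their algorithm, and the mean queue length is $O(nV+n^2/(1-\rho/n))$.

This result requires stationary arrivals, and it deteriorates when some job class is rare. Its term $T/V$ is also linear in the horizon whenever the queue length bound is fixed. We ask whether a learning algorithm with a fixed buffer can keep up with a fully informed scheduler, with no loss per time step and no model of the input.

### 1.1. Our contributions

We show that it can. Let the arrivals, job features and available servers be arbitrary. Against every informed policy that holds at most $q$ jobs, our algorithm has regret

$$
\tilde O\left(d^2(\sqrt W+n)+\frac{dJ(Jq+n)}{\mu}\right),
$$

where $W$ is the expected total service time of the arriving jobs. Its queue length never exceeds $(J^2+1)q+J(n+2)$. Every job may have its own feature vector.

We prove a matching lower bound on the queue length. The threshold between linear and sublinear regret is $(1+o(1))J^2q$ as $J$ and $q$ grow.

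In the stochastic model, we improve (1) against the same oracle. The coefficient of $T/V$ falls from $n^2/\rho_{\min}$ to $J\min\{d,I\}$. The learning term falls to $d^2(\sqrt{\rho T}+n)$, and the dependence on $1/(1-\rho/n)$ disappears. For almost every vector of traffic intensities, a mean queue length of $O(\log T)$ suffices for regret $\tilde O(\sqrt T)$.

The algorithm tentatively assigns the waiting jobs to server classes. It then holds back the jobs that lose least by a change of class. We show that the assignment of the other jobs remains optimal whatever an informed policy may be keeping in its queue.

### 1.2. Related work

The closest work is Kim and Vojnović (2021), which builds on Hsu et al. (2022). Its revised version retains the stochastic arrivals and the $T/V$ term. Van Kempen et al. (2026) obtained polylogarithmic regret for fixed instances of a stochastic skill-based queueing system. That is a better dependence on $T$ in their setting, whereas our main bounds are uniform over instances and inputs. Bae et al. (2026) allow individual job features, but study unknown service rates and queue length regret.

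For arbitrary inputs and known utilities, Neely (2010) compared drift-plus-penalty control with lookahead policies, with a loss proportional to $1/V$ per step. Liang and Modiano (2018) considered benchmarks constrained over windows and benchmarks constrained in their peak backlog. Ours is of the second kind, for which their upper bounds grow with $T$. In adversarial routing, Awerbuch et al. (2003) obtained a $1-\varepsilon$ fraction of the offline throughput with buffers that grow as $1/\varepsilon$. Anshelevich et al. (2008) proved stability without capacity slack in a model without rewards. Spencer et al. (2014) showed that future information can reduce the mean queue length by an unbounded factor. This motivates constraining the peak queue length of the benchmark.

Several ingredients of our analysis are known. The confidence sets and rare updates come from Abbasi-Yadkori et al. (2011). The quadratic penalty and its use in Theorem 3 follow the drift-plus-penalty method. Taking decisions that survive perturbations of an optimization problem is the idea of the Bayes selector of Vera and Banerjee (2021), who consider stochastic arrivals. The path decomposition in Lemma 3 is standard for network flows (Ahuja et al. 1993). With known rewards, polylogarithmic backlog in nondegenerate stochastic systems goes back to Huang and Neely (2011). To our knowledge, the hold-back rule and the $J^2q$ threshold are new, even for known rewards.

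### 1.3. Organization of the paper

Section 2 defines the model. Section 3 gives the algorithm and its guarantees, and Section 4 gives the lower bound. Section 5 concludes. The proofs are in the Appendix.

## 2. Problem formulation

The system starts empty and runs for $T$ time steps. Server class $j\in\mathcal J=\{1,\dots,J\}$ has a known feature vector $v_j\in\mathbb R^d$. At the start of step $t$, finitely many jobs arrive, each job $k$ with an observed feature vector $u_k\in\mathbb R^d$. The scheduler also observes the number $n_j(t)$ of available servers of each class, where $\sum_j n_j(t)\le n$. We call the sequence of arrivals and server numbers the *input*. It may be any fixed sequence, or any random sequence independent of service times and reward noise.

Let $\mathcal Q(t)$ be the set of jobs present after the arrivals of step $t$, and let $Q(t)=|\mathcal Q(t)|$. In each step, a server processes at most one job and a job receives at most one server. Kim and Vojnović also allow several servers to process one job, so our algorithm is admissible in their model. As in their Theorem 1, service times are independent and geometric with mean $1/\mu$.

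Assigning job $k$ to a server of class $j$ for one step yields an observed reward with mean

$$
r_{k,j}=u_k^\top\Theta v_j=w_{k,j}^\top\theta,\qquad w_{k,j}=\operatorname{vec}(u_kv_j^\top),\quad\theta=\operatorname{vec}(\Theta),
$$

where $\Theta$ is unknown. The noise is independent across assignments and 1-sub-Gaussian. We normalize so that $\|\theta\|_2\le1$ and $\|w_{k,j}\|_2\le1$.

**Informed policies.** An *informed policy* $\pi$ obeys the same service constraints, but knows $\Theta$, $\mu$ and the entire input in advance. It observes service completions as they occur. When $\mu=1$, every offline schedule is an informed policy. We write $Q^\pi(t)$ for its queue length. The regret $R^\pi(T)$ is the expected total reward of $\pi$ minus that of the algorithm.

We run all policies on one probability space. In each step, every available server has an independent Bernoulli($\mu$) variable, revealed after the assignments are made. The job on that server departs exactly when the variable equals one. By memorylessness, each policy has the correct law under this coupling.

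**The stochastic model.** This is the setting of (1). The server numbers $n_j\ge1$ are constant. Independently in each step at most one job arrives, of class $i\in\{1,\dots,I\}$ with probability $\lambda_i>0$. Jobs of one class share a feature vector. Put $\lambda=\sum_i\lambda_i$, $\rho_i=\lambda_i/\mu$ and $\rho=\sum_i\rho_i$, and assume $\rho<n$. The oracle reward per step is

$$
r^*=\max\Big\{\sum_{i,j}\rho_ix_{i,j}r_{i,j}:\ x\ge0,\ \sum_jx_{i,j}=1\ \forall i,\ \sum_i\rho_ix_{i,j}\le n_j\ \forall j\Big\}.\tag{2}
$$

The oracle regret $R(T)$ is $Tr^*$ minus the expected total reward of the algorithm.

**Additional notation.** Let $W$ be $1/\mu$ times the expected number of arrivals, so $W=\rho T$ in the stochastic model. Let $d_0\in\{1,\dots,d\}$ bound the dimension of the span of the job features. With $I$ job classes we take $d_0=\min\{d,I\}$. We write $L=\log_2(1+nT)$, $\mathcal J_0=\mathcal J\cup\{0\}$, $s^+=\max\{s,0\}$ and $\|w\|_A=\sqrt{w^\top Aw}$.

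## 3. Algorithm and performance guarantees

### 3.1. Algorithm

The algorithm has two parameters, an integer $q\ge0$ and a real $V>0$. It uses neither $\mu$ nor any statistics of the input. Define

$$
\tau=Jq+n,\qquad K=J(\tau+3V+1),\qquad g(s)=\frac{(s^+)^2}{2V}.
$$

Let $\Lambda(t)=\mathrm{Id}+\sum ww^\top$ and $\hat\theta(t)=\Lambda(t)^{-1}\sum w\xi$. These sums run over assignments before step $t$, with feature vector $w$ and observed reward $\xi$. Each server class $j$ has a reference time $t_j$, which determines the indices

$$
\hat r_{k,j}=\Pi_{[-1,1]}\left(w_{k,j}^\top\hat\theta(t_j)+\beta\|w_{k,j}\|_{\Lambda(t_j)^{-1}}\right),\qquad\beta=3d\sqrt L.
$$

Here $\Pi_{[-1,1]}$ is truncation to $[-1,1]$. We also set $\hat r_{k,0}=-2$.

A *plan* is a map $\sigma$ from the waiting jobs to $\mathcal J_0$, where $0$ means that no server class is chosen. Its loads are $\ell_j(\sigma)=|\sigma^{-1}(j)|$. For $y\in\mathbb Z_+^J$, define

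$$
F(\sigma;y)=\sum_k\hat r_{k,\sigma(k)}-\sum_{j\in\mathcal J}g\big(\ell_j(\sigma)-\tau-y_j\big).\tag{3}
$$

The algorithm uses only $y=0$. Maximizing (3) is a minimum-cost flow problem with convex arc costs, solvable in time polynomial in $Q(t)$ and $J$.

**Algorithm 1** Scheduling with held-back jobs

Initialize $t_j\leftarrow1$ for all $j\in\mathcal J$. For $t=1,\dots,T$:

1. Observe the arrivals and the numbers $n_j(t)$.
2. *Refresh.* For each $j\in\mathcal J$, set $t_j\leftarrow t$ if some $k\in\mathcal Q(t)$ has $\|w_{k,j}\|_{\Lambda(t_j)^{-1}}>2\|w_{k,j}\|_{\Lambda(t)^{-1}}$.
3. *Plan.* Compute a maximizer $\sigma$ of $F(\cdot\,;0)$.
4. *Hold back.* For every $j\in\mathcal J$ and $j'\in\mathcal J_0\setminus\{j\}$, hold back the $q$ jobs of $\sigma^{-1}(j)$ with the largest values of $\hat r_{k,j'}-\hat r_{k,j}$, or all of them if there are fewer than $q$. These sets may overlap. Call the remaining jobs of $\sigma^{-1}(j)$ *free*, and let $f_j$ be their number.
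5. *Serve.* For each $j\in\mathcal J$, assign any $\min\{n_j(t),f_j\}$ free jobs of $\sigma^{-1}(j)$ to servers of class $j$. Observe their rewards.

The analysis uses only two properties of Step 4.

**(P1)** At most $\tau-n$ jobs of $\sigma^{-1}(j)$ are held back.

**(P2)** If $k\in\sigma^{-1}(j)$ is free and $j'\in\mathcal J_0\setminus\{j\}$, then at least $q$ held-back jobs $k'\in\sigma^{-1}(j)$ satisfy $\hat r_{k',j'}-\hat r_{k',j}\ge\hat r_{k,j'}-\hat r_{k,j}$.

### 3.2. Regret and queue length analysis

For an informed policy $\pi$, let $U^\pi$ be the expected number of jobs that arrive in steps with $Q^\pi(t)>q$. In particular, $U^\pi=0$ if $\pi$ never holds more than $q$ jobs.

**THEOREM 1.** *For every input, every informed policy $\pi$, and all $q\ge0$ and $V>0$, Algorithm 1 satisfies*

$$
R^\pi(T)\le d^2L\,(12\sqrt W+4n)+\frac{6d_0LK+3U^\pi}{\mu}.
$$

*Proof.* See Appendix A. □

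The first term is the cost of estimating the rewards. The term with $K$ accounts for jobs left at the horizon and for changes of the indices. No term grows as $V$ decreases, so we may take $V=1/3$ here. This gives $K=J^2q+J(n+2)$.

**THEOREM 2.** *For every input and every informed policy $\pi$, under the coupling of Section 2,*

$$
Q(t)\le K+Q^\pi(t)\quad\text{for all }t.
$$

*In the stochastic model, $\mathbb E[Q(t)]\le K+1+1/(1-\rho/n)$ for all $t$.*

*Proof.* See Appendix B. □

Thus the algorithm keeps the queue bounded whenever some policy does, including when the servers vary over time. We next consider the oracle (2), for which larger values of $V$ are useful.

**THEOREM 3.** *In the stochastic model, for all $q\ge0$ and $V>0$,*

$$
R(T)\le d^2L\,(12\sqrt{\rho T}+4n)+\frac{3d_0LK}{\mu}+\frac{3nT}{2V}.
$$

*Proof.* See Appendix C. □

To compare with (1), rename its parameter $V'$. Take $V=nV'/(d_0J)$ and any $q\le V/J$. Theorems 2 and 3 give mean queue length $O(nV'/d_0+Jn+1/(1-\rho/n))$ and

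$$
R(T)=\tilde O\left(\frac{nV'}{\mu}+\frac{d_0Jn}{\mu}+d_0J\,\frac T{V'}+d^2(\sqrt{\rho T}+n)\right).\tag{4}
$$

We have $d_0J\le In\le n^2/\rho_{\min}$, and Kim and Vojnović assume $T\ge n$. If $V'\ge d_0J$, every term of (4) is therefore bounded by a term of (1). If $V'<d_0J$, the expression in (1) already exceeds $T$. Unlike (1), the bound (4) stays finite as $I\to\infty$, $\rho_{\min}\to0$ or $\rho\to n$.

Theorem 1 gives much shorter queues on most instances. Let $\Phi(b)$ be the value of (2) with the intensities $\rho_i$ replaced by $b_i$. This function is piecewise linear, so the hypothesis below holds outside a finite union of hyperplanes.

**COROLLARY 1.** *Fix an instance of the stochastic model for which $\Phi$ is affine near $(\rho_1,\dots,\rho_I)$. There is a constant $C$ such that, for $T\ge2$, Algorithm 1 with $q=\lceil C\log T\rceil$ and $V=1$ has $R(T)=O(\sqrt T\log T)$ and $\max_t\mathbb E[Q(t)]=O(\log T)$. The constants depend only on the instance.*

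*Proof.* See Appendix D. □

### 3.3. Extensions

**3.3.1. Known mean rewards.** If $\Theta$ is known, set $\hat r_{k,j}=r_{k,j}$ for $j\in\mathcal J$ and omit Step 2. Inequality (7) in Appendix A then holds surely and without its refresh term. Hence

$$
R^\pi(T)\le\frac{K+2q+3U^\pi}{\mu}.\tag{5}
$$

The regret against policies that hold at most $q$ jobs is thus bounded independently of $T$.

**3.3.2. Few job classes.** If there are $I<J$ job classes, hold back up to $q$ jobs of each job class in $\sigma^{-1}(j)$, and take $\tau=Iq+n$. Properties (P1) and (P2) still hold, as does the inequality $Jq\le K$ used in the proofs. Theorems 1–3 then hold with $K=J(Iq+n+3V+1)$.

## 4. A lower bound on the queue length

The factor $J^2$ is necessary even with known rewards, unit service times and one server per step. Call an input *simple* if it has exactly one arrival and one available server in each step.

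**THEOREM 4.** *Let $J\ge2$, $q\ge2$ and $H<(J-1)^2(q-1)$, and take $\mu=1$ and $d=J$. There are server features, a parameter $\Theta$ and a constant $\varepsilon>0$ with the following property for all sufficiently large $T$. Suppose an online policy, possibly randomized and knowing $\Theta$, has $\max_t\mathbb E[Q(t)]\le H$ on every fixed simple input. Then on some simple input its regret is at least $\varepsilon T$ against an informed policy with $\max_tQ^\pi(t)\le q$.*

*Proof.* See Appendix E. □

By Theorem 2 and (5) with $n=1$ and $V=1/3$, a queue length of $(J^2+1)q+3J$ suffices for bounded regret in this setting. The ratio of the two thresholds tends to one as $J,q\to\infty$.

## 5. Conclusion

Sublinear regret with bilinear rewards requires neither stationary arrivals nor a queue that grows with the horizon. A buffer about $J^2$ times that of an informed scheduler is sufficient, and in general it is necessary.

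Our results have limitations. They concern the total queue length, so they do not distinguish job priorities, and an individual job may be held for a long time. They assume identical mean service times, and they retain the factor $d^2$ in the learning term. The lower bound uses many job classes, and the exact threshold for small $I$ remains open.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24:2312–2320.

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows: Theory, Algorithms, and Applications* (Prentice Hall).

Anshelevich E, Kempe D, Kleinberg J (2008) Stability of load balancing algorithms in dynamic adversarial systems. *SIAM Journal on Computing* 37(5):1656–1673.

Awerbuch B, Brinkmann A, Scheideler C (2003) Anycasting in adversarial systems: Routing and admission control. *Proceedings of ICALP*.

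Bae S, Kang G, Lee D (2026) Queue length regret bounds for contextual queueing bandits. arXiv:2601.19300.

Hsu WK, Xu J, Lin X, Bell MR (2022) Integrated online learning and adaptive control in queueing systems with uncertain payoffs. *Operations Research* 70(2):1166–1181.

Huang L, Neely MJ (2011) Delay reduction via Lagrange multipliers in stochastic network optimization. *IEEE Transactions on Automatic Control* 56(4):842–857.

Kim J, Vojnović M (2021) Scheduling servers with stochastic bilinear rewards. arXiv:2112.06362. Revised as *Learning to schedule in parallel-server queues with stochastic bilinear rewards*.

Kingman JFC (1962) Some inequalities for the queue GI/G/1. *Biometrika* 49:315–324.

Liang Q, Modiano E (2018) Network utility maximization in adversarial environments. *Proceedings of IEEE INFOCOM*.

Neely MJ (2010) Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960.

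Spencer J, Sudan M, Xu K (2014) Queuing with future information. *Annals of Applied Probability* 24(5):2091–2142.

van Kempen S, Sanders J, Sloothaak F, Wolf MG (2026) Learning payoffs while routing in skill-based queues. *Stochastic Systems*, doi:10.1287/stsy.2024.0095.

Vera A, Banerjee S (2021) The Bayesian prophet: A low-regret framework for online decision making. *Management Science* 67(3):1368–1391.

# Appendix

## A. Proof of Theorem 1

### A.1. Proof outline

We label each job with the server class at which it departs under $\pi$, and credit $\pi$ with the corresponding reward when the job arrives. The queue of $\pi$ is then described by a vector $y$ of label counts. Our potential is

$$
\Psi=\max_\sigma F(\sigma;y),
$$

computed from the algorithm's waiting jobs and current indices. An arrival raises $\Psi$ by at least the reward credited to $\pi$. Lemma 3 shows that the free jobs keep their planned classes in some maximizer, although the algorithm does not know $y$. Departures therefore lower $\Psi$ by at most the indices of the departing jobs. Lemma 1 controls the indices, and Lemma 2 bounds $\Psi$.

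### A.2. Proof of the theorem

**LEMMA 1.**

*(a) There is an event $\mathcal G$ of probability at least $1-1/(nT)$ on which $\hat r_{k,j}\ge r_{k,j}$ for all jobs $k$, all $j\in\mathcal J$ and all reference times.*

*(b) Each server class is refreshed at most $d_0L/2$ times.*

*(c) Summing over all assignments made by the algorithm,*

$$
\mathbb E\Big[\sum(\hat r_{k,j}-r_{k,j})\Big]\le d^2L(12\sqrt W+4n).
$$

*Proof.* (a) We use Theorem 2 of Abbasi-Yadkori et al. (2011). It applies to ridge regression with unit regularization, predictable features, conditionally 1-sub-Gaussian noise and $\|\theta\|_2\le1$. It states that, with probability at least $1-\delta$ and for all sample sizes simultaneously,

$$
\|\hat\theta-\theta\|_\Lambda\le1+\sqrt{\ln\det\Lambda+2\ln(1/\delta)}.
$$

Order our assignments by step and then by server, and take $\delta=1/(nT)$. Since $\Lambda(t)\preceq(1+nT)\mathrm{Id}$, the right side is at most $\beta$. On the resulting event $\mathcal G$, the Cauchy–Schwarz inequality gives

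$$
0\le\hat r_{k,j}-r_{k,j}\le\min\{2,\ 2\beta\|w_{k,j}\|_{\Lambda(t_j)^{-1}}\}.
$$

(b) Restrict the quadratic form $\Lambda(t)^{-1}$ to the span of the vectors $w_{k,j}$ over all jobs $k$. This space has dimension at most $d_0$. The restricted form is nonincreasing in $t$, and its eigenvalues lie in $[1/(1+nT),1]$. Between consecutive reference times it shrinks by a factor of more than four in some direction, and hence so does its determinant. This can happen at most $d_0\log_4(1+nT)=d_0L/2$ times.

(c) We have $\log_2\det\Lambda(T+1)\le d^2L$. So at most $d^2L$ steps have $\det\Lambda(t+1)>2\det\Lambda(t)$, and they contribute at most $2nd^2L$.

In any other step, the matrix $X=\Lambda(t)^{-1/2}(\Lambda(t+1)-\Lambda(t))\Lambda(t)^{-1/2}$ has eigenvalues in $[0,1]$. Since $x\le\log_2(1+x)$ on this interval, the assignments of the step satisfy

$$
\sum\|w_{k,j}\|^2_{\Lambda(t)^{-1}}=\operatorname{tr}X\le\log_2\frac{\det\Lambda(t+1)}{\det\Lambda(t)}.
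$$

On $\mathcal G$, Step 2 ensures that each assignment contributes at most $4\beta\|w_{k,j}\|_{\Lambda(t)^{-1}}$. Let $N$ be the total number of assignments. By the Cauchy–Schwarz inequality, these steps contribute at most $4\beta\sqrt{Nd^2L}=12d^2L\sqrt N$.

The expected number of departures is $\mu\,\mathbb E[N]$, so $\mathbb E[N]\le W$. The complement of $\mathcal G$ contributes at most $2nT\cdot1/(nT)=2$. Jensen's inequality completes the proof. □

**LEMMA 2.** *Every maximizer $\sigma$ of $F(\cdot\,;y)$ has $\ell_j(\sigma)\le K/J+y_j$ for all $j\in\mathcal J$. Consequently $\Psi\le K+\|y\|_1$, and a refresh of class $j$ lowers $\Psi$ by at most $2(K/J+y_j)$.*

*Proof.* Suppose $s=\ell_j(\sigma)-\tau-y_j\ge1$. Moving one job from $j$ to $0$ loses at most $3$ in the indices and saves $g(s)-g(s-1)=(s-1/2)/V$. Optimality gives $s\le3V+1/2$, which proves the load bound.

The bound on $\Psi$ follows because indices are at most one and $\hat r_{k,0}<0$. For the last claim, evaluate the old maximizer with the new indices, each of which differs from the old one by at most two. □

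The next lemma is the main step.

**LEMMA 3.** *Let $\sigma$ be the plan computed in Step 3, and let $y\in\mathbb Z_+^J$ satisfy $\|y\|_1\le q$. Then $F(\cdot\,;y)$ has a maximizer $\sigma'$ such that $\sigma'(k)=\sigma(k)$ for every free job $k$, and $\ell_j(\sigma')\le\ell_j(\sigma)+y_j$ for every $j\in\mathcal J$.*

*Proof.* Start with a maximizer $\sigma'$ that differs from $\sigma$ on as few jobs as possible. Call these jobs *moved*. Form a directed multigraph on $\mathcal J_0$ with an arc from $\sigma(k)$ to $\sigma'(k)$ for each moved job $k$.

To *exchange* a set of arcs means to interchange the values of $\sigma$ and $\sigma'$ on the corresponding jobs. This preserves the sum of the indices in $F(\sigma;0)+F(\sigma';y)$. Exchanging a nonempty set must therefore strictly increase the sum of the penalties. Otherwise both new plans would be maximizers of their respective objectives, and the new $\sigma'$ would be closer to the original $\sigma$.

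Exchanging a directed cycle changes no load, so the multigraph is acyclic. Its arcs therefore split into directed paths. Each path starts at a node $i$ with $\ell_i(\sigma')<\ell_i(\sigma)$, and exactly $(\ell_j(\sigma')-\ell_j(\sigma))^+$ paths end at each node $j$.

Put $y_0=0$, and suppose that $\ell_j(\sigma')>\ell_j(\sigma)+y_j$ for some $j\in\mathcal J_0$. Take a path ending at $j$, and let $i$ be its first node. Then

$$
\ell_j(\sigma')-y_j\ge\ell_j(\sigma)+1,\qquad\ell_i(\sigma')-y_i\le\ell_i(\sigma)-1.
$$

Exchanging this path changes loads only at $i$ and $j$. At each of these nodes, it moves the two numbers $\ell(\sigma)$ and $\ell(\sigma')-y$ one unit towards each other. Since $g$ is convex and node $0$ has no penalty, the sum of the penalties does not increase. This is a contradiction.

Hence $\ell_j(\sigma')\le\ell_j(\sigma)+y_j$ at every node, and there are at most $\|y\|_1\le q$ paths. Each path leaves a node at most once. It follows that at most $q$ jobs of each set $\sigma^{-1}(j)$ are moved.

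Now suppose a free job $k$ has $\sigma(k)=j$ and $\sigma'(k)=j'\ne j$. At most $q-1$ other jobs of $\sigma^{-1}(j)$ are moved. So one of the $q$ held-back jobs $k'$ given by (P2) has $\sigma'(k')=j$. Redefine $\sigma'(k)=j$ and $\sigma'(k')=j'$. The loads are unchanged, and (P2) shows that the objective does not decrease. The number of moved jobs in each set $\sigma^{-1}(\cdot)$ is also unchanged, while one fewer free job is moved. Repeating this operation proves the lemma. □

**Proof of the theorem.** Let $S$ be the sum of $r_{k,j}$ over the algorithm's assignments that end in a departure. Let $\hat S$ be the corresponding sum of indices, and let $S^\pi$ be the analogue of $S$ for $\pi$. Both policies choose their assignments before the departure variables are revealed. Therefore $\mu R^\pi(T)=\mathbb E[S^\pi-S]$, and Lemma 1(c) gives

$$
\mathbb E[\hat S-S]\le\mu d^2L(12\sqrt W+4n).\tag{6}
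$$

We now bound $S^\pi-\hat S$ on an arbitrary sample path in $\mathcal G$. *Mark* each job that arrives in a step with $Q^\pi(t)\le q$, and let $U$ be the number of unmarked jobs. Give each marked job $k$ a label $j(k)$, the server class at which it departs under $\pi$. If it does not depart by time $T$, set $j(k)=1$. Labels depend on the future, which is harmless in a sample path argument.

Let $y_j$ count the marked jobs with label $j$ currently in the system of $\pi$. All marked jobs present at any moment were present when the last of them arrived. Thus $\|y\|_1\le q$ at all times. The potential $\Psi$ starts at zero and changes in three ways.

*Arrivals.* When a marked job $k$ arrives, extend a maximizer by sending $k$ to $j(k)$. The load of that class and $y_{j(k)}$ both rise by one, so the penalty is unchanged. Thus $\Psi$ changes by at least $\hat r_{k,j(k)}\ge r_{k,j(k)}$. An unmarked job can be sent to $0$, so it lowers $\Psi$ by at most two.

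*Refreshes.* By Lemmas 1(b) and 2, all refreshes together lower $\Psi$ by at most $d_0L(K+Jq)\le2d_0LK$.

*Departures.* Take $\sigma'$ from Lemma 3. Let $D_j$ count the algorithm's departures from servers of class $j$. Let $D^\pi_j$ count the marked jobs that depart from these servers under $\pi$. The algorithm serves only free jobs, so $\sigma'$ sends each of its departing jobs to the class that served it. Delete these jobs from $\sigma'$, and replace $y_j$ by $y_j-D^\pi_j$. The argument of the $j$th penalty changes by $D^\pi_j-D_j$.

If $f_j\ge n_j(t)$, the algorithm uses every server of class $j$. The coupling gives $D^\pi_j\le D_j$, so the penalty does not increase. If $f_j<n_j(t)$, the coupling gives $D^\pi_j-D_j\le n_j(t)-f_j$. By Lemma 3 and (P1), the new argument is then at most

$$
\ell_j(\sigma)-\tau+n_j(t)-f_j\le(\tau-n)-\tau+n_j(t)\le0,
$$

so the new penalty is zero. In both cases the penalty does not increase. Hence $\Psi$ falls by at most the sum of the indices of the algorithm's departing jobs.

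The final value of $\Psi$ is at most $K+q$, by Lemma 2. Adding all changes gives

$$
\sum_{k\text{ marked}}r_{k,j(k)}-2U-2d_0LK-\hat S\le K+q.
$$

At most $q$ marked jobs remain under $\pi$ at the end, so $S^\pi\le\sum_{k\text{ marked}}r_{k,j(k)}+q+U$. Consequently, on $\mathcal G$,

$$
S^\pi-\hat S\le K+2q+3U+2d_0LK.\tag{7}
$$

Outside $\mathcal G$ we have $S^\pi-\hat S\le2nT$, which contributes at most two in expectation. Since $q\le K$, $K\ge2$ and $d_0L\ge1$, we obtain $\mathbb E[S^\pi-\hat S]\le6d_0LK+3U^\pi$. Adding (6) and dividing by $\mu$ proves the theorem. □

## B. Proof of Theorem 2

Suppose that an available server of class $j$ is idle in step $t$. Then $f_j<n$, so (P1) gives $\ell_j(\sigma)<\tau$. No job is sent to $0$ by $\sigma$, because moving it to $j$ would gain at least one and incur no penalty. Lemma 2 with $y=0$ then gives $Q(t)\le K$. Thus every available server is busy whenever $Q(t)>K$.

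The difference $Q-Q^\pi$ starts at zero and is unaffected by arrivals. If $Q(t)>K$, the algorithm has at least as many departures as $\pi$, so the difference does not increase. If $Q(t)\le K$, the difference after the departures is at most $K$. The first claim follows by induction.

In the stochastic model, let $X_t$ be the number of arrivals in step $t+1$ minus the sum of the $n$ departure variables of step $t$. Define $Z(1)=0$ and $Z(t+1)=(Z(t)+X_t)^+$. If $Q(t)\le K$, then $Q(t+1)\le K+1$. Otherwise $Q(t+1)=Q(t)+X_t$. By induction, $Q(t)\le K+1+Z(t)$.

The $X_t$ are independent and identically distributed, with mean $-\mu(n-\rho)$ and variance at most $\lambda+n\mu\le2n\mu$. For such a recursion with negative mean increments, the inequality of Kingman (1962) gives

$$
\mathbb E[Z(t)]\le\frac{\operatorname{Var}(X_1)}{2|\mathbb E[X_1]|}\le\frac n{n-\rho}.\qquad\square
$$

## C. Proof of Theorem 3

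Let $x^*$ solve (2). Give each arriving job $k$ of class $i$ an independent label $j(k)$, equal to $j$ with probability $x^*_{i,j}$. Then $S^*=\sum_kr_{k,j(k)}$ has mean $\mu Tr^*$.

We use the potential $\Psi$ with $y=0$ throughout. For $0\le t\le T$, start from the plan $\sigma$ of step $t$, delete the departing jobs, and send the arrival of step $t+1$ to its label. For $t=0$ the plan is empty, and for $t=T$ no job is added. Let $h_j(t)$ be the resulting change of the $j$th load, and let $s_j(t)=\ell_j(\sigma)-\tau$. Since $g'$ is $1/V$-Lipschitz, the penalties increase by at most

$$
\sum_jg'(s_j(t))\,h_j(t)+\frac{\|h(t)\|_2^2}{2V}.
$$

If $g'(s_j(t))>0$, then $\ell_j(\sigma)>\tau$, and (P1) shows that all servers of class $j$ are busy. The conditional mean of $h_j(t)$ is then $\sum_i\lambda_ix^*_{i,j}-\mu n_j\le0$. Since $g'\ge0$, the first sum has nonpositive expectation.

Let $N(t)$ and $D(t)$ be the numbers of assignments and departures in step $t$. Then $\mathbb E[D(t)^2]\le\mu(1+\mu n)\mathbb E[N(t)]$ and $\mu\sum_t\mathbb E[N(t)]\le\lambda T$. At most one job arrives per step, so

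$$
\sum_t\mathbb E\|h(t)\|_2^2\le\lambda T+\sum_t\mathbb E[D(t)^2]\le\mu T(2\rho+\lambda n)\le3\mu nT.
$$

By Lemmas 1(b) and 2, refreshes lower $\Psi$ by at most $d_0LK$ in total, and the final value of $\Psi$ is at most $K$. By Lemma 1(a), the indices $\hat r_{k,j(k)}$ at arrival have expected sum at least $\mathbb E[S^*]-2$. Adding the changes of $\Psi$ gives

$$
\mathbb E[S^*-\hat S]\le K+d_0LK+2+\frac{3\mu nT}{2V}\le3d_0LK+\frac{3\mu nT}{2V}.
$$

Since $\mu R(T)=\mathbb E[S^*-S]$, adding (6) completes the proof. □

## D. Proof of Corollary 1

Write $\boldsymbol\rho=(\rho_1,\dots,\rho_I)$. Choose $\varepsilon>0$ such that $\Phi$ is defined and affine on the cube $\|b-\boldsymbol\rho\|_\infty\le\varepsilon$. For an integer $m\ge3n$, define a policy $\pi$ as follows.

Let $Q_i^\pi(t)$ count its jobs of class $i$. Set $b_i(t)=\rho_i+\varepsilon$ if $Q_i^\pi(t)>m$, and $b_i(t)=\rho_i-\varepsilon$ otherwise. Let $x$ solve (2) for the intensities $b(t)$. Each server of class $j$ independently makes at most one request, for class $i$ with probability $b_i(t)x_{i,j}/n_j$. Requests are met as long as jobs are available.

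The drift of $Q_i^\pi$ is $-\mu\varepsilon$ above $m$, and at least $\mu\varepsilon$ elsewhere. Subtracting the drift gives a martingale with increments bounded by $n+1$.

- If $Q_i^\pi(t)>2m$, the martingale has risen by at least $m+\mu\varepsilon s$ in the $s$ steps since the queue last rose above $m$.
- If $Q_i^\pi(t)<n$ and the queue has previously exceeded $m$, the martingale has fallen by at least $m-2n+\mu\varepsilon s$ in the $s$ steps since the queue last fell to $m$ or below.
- If $Q_i^\pi(t)<n$ and the queue has never exceeded $m$, the martingale has fallen by at least $\mu\varepsilon(t-1)-n$ since the start.

Azuma's inequality and a union bound over $s$ give constants $c_1,c_2>0$, independent of $m$ and $t$, such that

$$
\mathbb P[Q_i^\pi(t)>2m]\le c_1e^{-c_2m},\qquad\mathbb P[Q_i^\pi(t)<n]\le c_1(e^{-c_2m}+e^{-c_2t}).
$$

Take $m=\lceil3n+(\ln T)/c_2\rceil$, and choose $C$ so that $q\ge2Im$. Then $U^\pi=O(1)$. The expected number of unmet requests is $O(1)$, and the expected number of jobs left at the horizon is $O(m)$.

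The sum $\sum_t\mathbb E[b_i(t)-\rho_i]$ equals the expected number of unmet requests for class $i$, minus $1/\mu$ times the expected number of its jobs left. Its absolute value is therefore $O(m)$. Because $\Phi$ is affine on the cube, the expected reward of $\pi$ is at least

$$
\sum_t\mathbb E[\Phi(b(t))]-O(1)\ge Tr^*-O(m).
$$

Theorems 1 and 2, with $K=O(\log T)$, give the corollary. □

## E. Proof of Theorem 4

We construct a random simple input and bound the regret on average. Let $\bar q=q-1$, let $M$ be a large integer, and put $\eta=1/(4JM)$.

We describe a job by its vector of mean rewards in $[-1,1]^J$. Take $v_j$ to be the $j$th unit vector, $\Theta=\mathrm{Id}/\sqrt J$, and $u_k$ to be the reward vector divided by $\sqrt J$. This realizes all rewards up to the common factor $1/J$, which affects only $\varepsilon$.

**The input.** Time is divided into cycles. A cycle has $J$ epochs, with *centres* $c=1,\dots,J$, and an epoch has $M$ rounds. Each server class $j$ has a price $p_j$, initially $1/2$.

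For each round, draw $\zeta$ independently and uniformly from $\mathcal J\setminus\{c\}$. At the end of the round, raise every price by $\eta/J$ and then lower $p_\zeta$ by $\eta$. At the end of a cycle, reset every price to $1/2$. Prices always lie in $[1/4,3/4]$, and the difference of two prices at any one time is a multiple of $\eta$.

A job of *type* $(c,j)$ has reward $p_c$ on class $c$ and reward $p_j$ on class $j$, at the prices in force when it arrives. Its other rewards are $-1$. A round has two passes, each consisting of blocks $j=1,\dots,J$ of $\bar q$ steps. In every step of block $j$, one job of type $(c,j)$ arrives. The available server has class $j$ in the first pass and class $c$ in the second. The input up to the end of a round is independent of that round's $\zeta$.

**Accounting.** Define the current *value* of job $k$ as $P_k=\max_j(r_{k,j}-p_j)$, and call a maximizing class *best* for $k$. The value is zero on arrival and always lies in $[-1/2,1/2]$. Only the classes in the job's type can be best.

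Serving $k$ on class $j$ earns at most $p_j+P_k$, with equality if $j$ is best. Idling earns $0\le p_j$. Let $\Gamma$ be the sum, over all price changes, of the change in the total value of the waiting jobs. Let $B$ be the sum over all steps of the price of the available server, which depends only on the input. The total reward of any policy is at most

$$
B+\Gamma-\sum_{k\text{ left at time }T}P_k.\tag{8}
$$

Idle steps and assignments to classes that are not best are the only sources of slack in (8).

**The informed policy.** This policy idles for the first $\bar q$ steps and keeps those arrivals as its stock. Thereafter it serves each arrival immediately, with two exceptions in each round.

In the first pass, it picks a class $j$ that is best for its stock. During block $j$ it serves the stock and keeps the arrivals. In the very first round, the initial stock takes the place of this exchange. Class $c$ is now best for the stock. In block $\zeta$ of the second pass, it again serves the stock and keeps the arrivals.

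This policy never holds more than $\bar q+1=q$ jobs, and all its assignments use a best class. It ends each round with $\bar q$ jobs of type $(c,\zeta)$, each of which then gains $\eta(1-1/J)$ in value.

Let $X_j$ be the number of rounds of a cycle with $\zeta=j$. This variable is binomial with mean $M$, so $\mathbb E[\max_j|X_j-M|]\le\sqrt{JM}$. The reset changes each value by at most $\eta\max_j|X_j-M|$. Hence the expected contribution of a cycle to $\Gamma$ is at least

$$
\eta\bar q\left((J-1)M-\sqrt{JM}\right).\tag{9}
$$

**The online policy.** Consider a job $k$ waiting at the end of a round. The numbers $r_{k,j}-p_j$ for the classes in its type differ by a multiple of $\eta$. Its value therefore changes by exactly

$$
\eta\,\mathbf 1\{\zeta\text{ is best for }k\}-\eta/J,
$$

where "best" refers to the prices before the change. Call $k$ *tied* if it has two best classes, both different from $c$. The draw $\zeta$ is independent of the online policy's queue. So the expected change is at most

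$$
\frac{\eta}{J(J-1)}+\eta\,\mathbf 1\{k\text{ is tied}\}.
$$

The first term contributes at most $\eta HM/(J-1)$ over the $JM$ rounds of a cycle.

Every job that arrives during an epoch has the centre in its type. A tied job must therefore have been waiting when the epoch began, and the expected number of such waiting jobs is at most $H$. Fix one of them, with distinct classes $j,j'\ne c$ in its type.

Let $Y_s$ be the change of $(p_j-p_{j'})/\eta$ over the first $s$ rounds of the epoch. This is a symmetric random walk independent of the past, which moves by $\pm1$ with probability $1/(J-1)$ each and otherwise stays put. The job is tied only when $Y_s$ equals an integer $a$ determined at the start of the epoch. The process $|Y_s-a|$ has drift $2/(J-1)$ at $a$ and zero drift elsewhere. Thus the expected number of visits to $a$ before time $M$ is

$$
\frac{J-1}{2}\big(\mathbb E|Y_M-a|-|a|\big)\le\frac{J-1}{2}\,\mathbb E|Y_M|\le\sqrt{JM}.
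$$

Ties therefore contribute at most $\eta HJ\sqrt{JM}$ per cycle.

The size of the reset is determined by the input, and the mean queue length is at most $H$ conditionally on any input. So the reset contributes at most $\eta H\sqrt{JM}$. Altogether, the expected contribution of a cycle to $\Gamma$ is at most

$$
\eta H\left(\frac M{J-1}+(J+1)\sqrt{JM}\right).\tag{10}
$$

**Comparison.** Since $H<(J-1)^2\bar q$, we can fix $M$ so large that (9) exceeds (10). A cycle then has a fixed length and contributes a fixed positive amount to the expected regret. The initial idling, the last incomplete cycle and the final sum in (8) contribute amounts bounded independently of $T$.

The regret averaged over inputs is therefore at least $\varepsilon T$ for some $\varepsilon>0$ and all sufficiently large $T$. Some fixed simple input attains at least this average. □
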